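# Worst-Case Least Squares Tracking in Linear Memory: Dither Is Necessary and Sufficient for Ill-Conditioned Quasi-Stationary Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

A second round of averaging brings LMS estimates close to those of recursive least squares with forgetting factor $1-\rho$, even when the outputs follow no model. We ask whether a cheap scheme can also deliver the worst-case prediction accuracy of least squares, measured by discounted regret. The outputs are arbitrary in $[-1,1]$. The $d$-dimensional regressors form any sequence whose windowed covariances approach, at the square-root rate, an unknown matrix of condition number at most $\kappa$. We take $\rho$ polynomially small and let transients die out.

Least squares then guarantees regret $d+o(1)$. It is shown that a dithered algorithm with $O(d)$ storage and $O(d)$ operations per sample gives the same guarantee in expectation, also when the data react to its past predictions. In contrast, for even $d$, $\kappa\le d/4$ and a sufficiently large constant in the square-root rate, every deterministic algorithm with at most $d^2/100$ bits of memory has worst-case regret of order at least $\kappa d$. Plain LMS already attains that order.

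## 1 Introduction

The choice between LMS and recursive least squares (RLS) is a choice between cost and accuracy. LMS needs $O(d)$ operations and storage for $d$ parameters, but suffers when the regressors are ill-conditioned. RLS is insensitive to conditioning, but maintains a $d\times d$ matrix.

The set-up is the following. At time $k$ an algorithm sees a regressor $\varphi(k)\in\mathbb R^d$, announces a prediction $\hat y(k)$, and then sees the output $y(k)$. RLS with forgetting factor $\beta=1-\rho$ computes the minimizer in

$$V(t)=\min_\theta\sum_{k=1}^t\beta^{t-k}\big(y(k)-\varphi^T(k)\theta\big)^2. \tag{1}$$

For a constant parameter, averaging the LMS estimates recovers the asymptotic accuracy of least squares [13], [8]. Ljung [9] carried this idea over to tracking. He ran LMS with step size $\mu$, smoothed the estimates at rate $\rho\ll\mu$, and bounded the distance to the RLS estimate by $O(\sqrt\mu+\rho/\mu+\sqrt\rho)$. A notable feature of his theorem is that the regressors must be regular, while the outputs need not obey any model.

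When there is no true parameter, the natural measure of accuracy is the *discounted regret*

$$D(t)=\sum_{k=1}^t\beta^{t-k}\big(y(k)-\hat y(k)\big)^2-V(t). \tag{2}$$

Thus $\rho D(t)$ is the excess mean square prediction error over the best local fit. For least squares with slightly shrunk predictions, $D(t)$ is at most about $d$; see [16], [1], [6].

Closeness of the estimates does not give this guarantee. Take $d=1$, $\varphi\equiv1$ and $y(k)=\cos\mu k$. Averaged LMS maps $y$ to $\hat y$ by the transfer function $\rho\mu z/((z-\beta)(z-1+\mu))$. For $\rho\ll\mu\ll1$ its real part at $z=e^{i\mu}$ is about $-\rho/(2\mu)$. The steady-state regret is therefore at least about $1/(2\mu)$.

The purpose of this paper is to decide whether *any* cheap scheme has the least squares guarantee. For the quasi-stationary data defined in Section 2, the answer is as follows.

| Algorithms | Best worst-case regret |
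|---|---|
| Unrestricted | $d+o(1)$ |
| Randomized, $O(d)$ storage and operations | $d+o(1)$ in expectation (Theorem 1) |
| Deterministic, $d^2/100$ bits | at least of order $\kappa d$ (Theorem 2) |
| LMS with shrunk predictions | at most $2\kappa d+o(1)$ |

The table holds for even $d$, $1\le\kappa\le d/4$, $\rho$ below a fixed negative power of $d$, a rate constant $11d^2\sqrt{\log(1/\rho)}$, and $t\ge6\rho^{-1}\log(1/\rho)$. In this range no deterministic form of averaging, momentum or sketching that fits in the stated memory improves on LMS by more than a constant factor. Dither removes the whole loss.

Earlier worst-case guarantees at low cost depend on the spectrum of the regressors. This is so for LMS [2], [3] and for sketched Newton methods [10]. The method of [7] follows the least squares estimate by gradient steps, but resamples stored data. Quadratic memory thresholds are known for the sample complexity of high-precision regression [14], [11]; they apply to randomized algorithms too. For prediction with expert advice, the memory required is known to depend on what the adversary can see [12]. We know of no earlier separation of the present kind for least squares. The borrowed techniques are credited where they are used.

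## 2 Optimal Worst-Case Tracking

Let $|\cdot|$ denote the Euclidean or operator norm, and fix $\kappa,C\ge1$. Data on $[1,t]$ are called *admissible* if $|y(k)|\le1$ and there is a matrix $Q$, with $I/\kappa\preceq Q\preceq I$, such that

$$\Big|\sum_{k=s+1}^{s+\tau}\big(\varphi(k)\varphi^T(k)-Q\big)\Big|\le C\sqrt\tau\qquad\text{for all }0\le s<s+\tau\le t. \tag{3}$$

The algorithms do not know $Q$. We write $P=Q^{-1}$. Taking $\tau=1$ shows that $|\varphi(k)|^2\le2C$.

Condition (3) is a quantitative form of quasi-stationarity, and it concerns the individual sequence. Independent regressors with second moment $Q$ and $|\varphi|^2\le B$ satisfy it with probability $1-\epsilon$ for $C=O(B\sqrt{\log(2dt/\epsilon)})$, by the matrix Azuma inequality quoted in Section 6.

The letter $K$ denotes numbers of the form $(2\kappa Cd)^c$, where $c$ is an absolute constant that may change between occurrences. We write $X\lesssim Y$ for $X\le KY$. We say that $\rho$ is *small* if $\rho\le(2\kappa Cd)^{-c_0}$ for a sufficiently large absolute constant $c_0$. Each positive power of $\rho$ occurring below then outweighs each $K$. Put $t_0=6\rho^{-1}\log(1/\rho)$.

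Time arguments will often be suppressed. For a sequence $f$, let $f'(k)=f(k+1)$, $\Delta f=f'-f$, and

$$\langle f\rangle=\sum_{k=1}^t\beta^{t-k}f(k),\qquad \|f\|^2=\langle|f|^2\rangle .$$

Then

$$\langle f'-\beta f\rangle=f(t+1)-\beta^tf(1). \tag{4}$$

Condition (3) will be used through the filter

$$H'=(1-\mu)H+\mu(Q-\varphi\varphi^T),\qquad H(1)=0,\quad 0<\mu<1. \tag{5}$$

Summation by parts writes $H$ as a combination of window sums of length at most $\tau$, with weights $\mu^2(1-\mu)^{\tau-1}$. By (3) and Jensen's inequality,

$$|H|\le C\sqrt\mu. \tag{6}$$

In particular, with $\mu=\rho$, the matrix $R(t)=\langle\varphi\varphi^T\rangle$ satisfies

$$|\rho R(t)-(1-\beta^t)Q|\le C\sqrt\rho. \tag{7}$$

For small $\rho$ and $t\ge t_0$, the minimizer in (1) therefore has norm $\lesssim1$.

The benchmark follows from classical arguments [16], [1].

**Proposition 1.** *Let $\rho$ be small and $t\ge t_0$. RLS with shrunk predictions gives $D(t)\le d+K\sqrt\rho$ on all admissible data. If $C\ge d$, every algorithm, randomized or not, has $ED(t)\ge d-K\sqrt\rho$ on some admissible sequence.*

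**Proof:** Let $p(k)$ be the prediction of the minimum-norm least squares estimate from time $k-1$. Let $h(k)=\varphi^T(k)R^\dagger(k)\varphi(k)\in[0,1]$, where $\dagger$ denotes the pseudoinverse. The standard recursion for the minimal value gives

$$V(t)=\langle(1-h)(y-p)^2\rangle .$$

For $\hat y=(1-h)p$, convexity gives $(y-\hat y)^2\le(1-h)(y-p)^2+hy^2$. Hence $D(t)\le\langle h\rangle$. This is at most $d+K\sqrt\rho$, by (7) applied at the times $k\ge t/2$.

For the lower bound, let $\varphi/\sqrt d$ cycle through the coordinate vectors. Let $y=0$ except during the last $\lfloor t_0/2\rfloor$ steps. During those steps draw $y=\pm1$ with conditional mean $p$. This is possible because $p$ is a weighted mean of earlier outputs.

In this period $|h/(\rho d)-1|\lesssim\sqrt\rho$. For each coordinate, $p$ is a martingale with increments $h(y-p)$, so $Ep^2\lesssim\rho^2t_0\lesssim\sqrt\rho$. Every predictor has $E(y-\hat y)^2\ge E(y-p)^2=1-Ep^2$. Summing $\beta^{t-k}h(1-Ep^2)$ over the period gives the claim. ∎

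## 3 A Tracking Algorithm with Repeated Averaging and Dither

The algorithm has the single design variable $\rho$. Let $J=11$ and

$$a_{J+1}=\rho,\qquad a_j=a_{j+1}^{4/5},\qquad \mu_j=a_j^{1/3}\qquad(j=1,\dots,J),$$

$$\alpha=a_1,\qquad \eta=\alpha^{1/25},\qquad \gamma=(1+\eta)\rho,\qquad \sigma^2=\eta\rho .$$

Note that $\rho\le\alpha^{11}$ and $\eta\le\rho^{1/300}$.

The deterministic part starts from zero and runs

$$
\begin{aligned}
e&=y-\varphi^T\theta,\\
b_j'&=(1-a_j)b_j+\varphi e &&(j\le J),\\
v_j'&=v_j+\mu_j(b_j-\varphi\varphi^Tv_j) &&(j\le J),\\
u_j'&=(1-a_{j+1})u_j+(a_j-a_{j+1})v_j &&(j<J),\\
\theta'&=\theta+\gamma a_Jv_J .
\end{aligned}\tag{8}
$$

For the random part, divide time into epochs of length $L=\lceil\alpha^{-4}\rceil$. At the start of each epoch draw a fresh *probe* $\xi$ uniformly from $\{-1,1\}^d$. During that epoch run

$$w'=w+\alpha^3(\xi-\varphi\varphi^Tw) \tag{9}$$

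from $w=0$. The resulting pair $(\xi,w)$ is frozen and used during the *next* epoch only. In the first epoch the pair $(0,0)$ is used. The prediction is

$$\hat y=\varphi^T\theta+\gamma\varphi^T\Big(w\,\xi^Tg+\sum_{j<J}u_j+\eta\sum_{j\le J}b_j\Big)+\sigma\zeta,\qquad g=b_1-\varphi\varphi^T\theta, \tag{10}$$

where the $\zeta(k)$ are independent standard normal variables. The algorithm stores 37 vectors and uses $O(d)$ operations per sample.

The construction may be understood as follows. Each $v_j$ is an LMS-type approximation of $Pb_j$. The vector $\theta+\gamma Pb_J$ therefore moves by nearly $\gamma P\varphi e$, which is the least squares step. To predict with this vector we need

$$Pb_J=Pb_1+\sum_{j<J}P(b_{j+1}-b_j).$$

The $u_j$ supply the differences. Their errors vary slowly enough to be absorbed by the damping terms $\eta b_j$.

There remains $Pb_1$, which contains the most recent data. Since $w\approx P\xi$ and $E\xi\xi^T=I$, the vector $w\xi^Tb_1$ is a nearly unbiased guess of it, available without delay. Such probes go back to [5]. The noise $\sigma\zeta$ keeps the probe hidden from the data source, an idea also used for robust streaming algorithms [4]. The second term of $g$ is the shrinkage from Proposition 1.

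## 4 Some Basic Relationships

Throughout this section the data are admissible. First, suppose that $f'=(1-a)f+g$ and $f(1)=0$, where $\rho\le a\le1/2$. Since $(1-a)/\sqrt\beta\le\sqrt{1-a}$, the inequalities of Young and Cauchy–Schwarz give

$$\|f\|\le\frac3a\|g\|,\qquad |f(t+1)|\le\frac{\|g\|}{\sqrt a}. \tag{11}$$

Next, let $x$ be any vector sequence. Take $\mu=\sqrt\rho$ in (5) and put $G=x^THx$. Since $Q-\varphi\varphi^T=\Delta H/\mu+H$, (6) gives

$$\big|x^T(Q-\varphi\varphi^T)x-\Delta G/\mu\big|\lesssim\mu^{-1/2}\big(|x||\Delta x|+|\Delta x|^2\big)+\sqrt\mu\,|x|^2 .$$

By (4), $\langle\Delta G\rangle=G(t+1)-\rho\langle G\rangle$. Using also $|x||\Delta x|\le\sqrt\rho\,|x|^2+|\Delta x|^2/\sqrt\rho$, we obtain the following lemma.

**Lemma 1.** *For every sequence $x$,*

$$\big|\langle x^TQx-(\varphi^Tx)^2\rangle\big|\lesssim\rho^{1/4}\Big(\|x\|^2+\frac{\|\Delta x\|^2+|x(t+1)|^2}{\rho}\Big).$$

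Finally, consider $v'=v+\mu(b-\varphi\varphi^Tv)$ with $v(1)=0$. Take $H$ from (5) with the same $\mu$, and put $f=v-Pb-Hv$. Direct substitution gives

$$f'=(I-\mu Q)f+\mu(I-Q)Hv-H'\Delta v-P\Delta b .$$

If $C\sqrt\mu\le1/2$, then $|v|\lesssim|f|+|b|$ and $|\Delta v|\lesssim\mu(|f|+|b|)$. Consequently

$$|f'|\le(1-\mu/\kappa+K\mu^{3/2})|f|+K\mu^{3/2}|b|+\kappa|\Delta b| .$$

Iterating this inequality and using $|v-Pb|\lesssim|f|+\sqrt\mu\,|b|$ gives the next lemma.

**Lemma 2.** *Let $\mu\le1/K$ for a suitable $K$, and put $\lambda=1-\mu/(2\kappa)$. Then*

$$|v(k)-Pb(k)|\lesssim\sqrt\mu\,|b(k)|+\lambda^{k-1}|b(1)|+\sum_{i<k}\lambda^{k-1-i}\big(\mu^{3/2}|b(i)|+|\Delta b(i)|\big).$$

*In particular, if $b(1)=0$ and $\rho\le\mu/(2\kappa)$, then by (11)*

$$\|v-Pb\|\lesssim\sqrt\mu\,\|b\|+\|\Delta b\|/\mu .$$

As a first application, we combine Lemma 1 with the usual energy identity for LMS [2], [3].

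**Proposition 2.** *Let $\rho$ be small and $t\ge t_0$. The LMS algorithm $\theta'=\theta+2\kappa\rho\,\varphi(y-\varphi^T\theta)$, started from zero and predicting $\hat y=(1-2\kappa\rho|\varphi|^2)\varphi^T\theta$, has $D(t)\le2\kappa d+K\rho^{1/4}$ on all admissible data.*

**Proof:** For a fixed $\theta_*$ put

$$x=\theta-\theta_*,\quad e=y-\varphi^T\theta,\quad e_*=y-\varphi^T\theta_*,\quad h=2\kappa\rho|\varphi|^2,\quad U=\frac{|x|^2}{2\kappa\rho}.$$

Then

$$(1-h)e^2-e_*^2+U'-\beta U=\frac{|x|^2}{2\kappa}-(\varphi^Tx)^2 .$$

By (4) and Lemma 1,

$$\langle(1-h)e^2-e_*^2\rangle\le\beta^tU(1)+K\rho^{5/4}\|e\|^2 .$$

The choice $\theta_*=0$ gives $\|e\|^2\le2/\rho$. Now take the minimizer in (1), and use $(y-\hat y)^2\le(1-h)e^2+h$ together with (7). ∎

## 5 Optimality of the Dithered Algorithm

We allow the data to be generated *in closed loop*. This means that $(\varphi(k),y(k))$ may be any function of $\hat y(1),\dots,\hat y(k-1)$ and of random variables independent of the dither. A fixed sequence is a special case.

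**Theorem 1:** *There is an absolute constant $c_0$ such that the following holds. Let $\rho\le(2\kappa Cd)^{-c_0}$ and $t\ge t_0$. Let the data be almost surely admissible and possibly generated in closed loop. Then the algorithm (8)–(10) satisfies*

$$ED(t)\le d+\rho^{1/400}.$$

**Remark 1:** No independence or mixing is assumed. For a fixed sequence the outputs may even depend on future regressors. The output $y(k)$ may not, however, depend on the current prediction $\hat y(k)$.

**Remark 2:** The exponents and the number of levels were chosen to keep the proof short. They are far from practical values.

**Proof:** Steps 1–3 hold for each admissible realization separately. Only Step 4 uses probability.

*Step 1: An energy identity.* Fix $\theta_*$ and put

$$e_*=y-\varphi^T\theta_*,\qquad h=\varphi^TP\varphi,\qquad x=\theta+\gamma Pb_J-\theta_*,$$

$$z_j=v_j-Pb_j,\qquad r_j=u_j-P(b_{j+1}-b_j).$$

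From (8),

$$x'=x+\gamma P\varphi e+\gamma a_Jz_J,\qquad r_j'=(1-a_{j+1})r_j+(a_j-a_{j+1})z_j . \tag{12}$$

Introduce the idealized correction

$$q_0=\gamma\varphi^T\Big(Pb_1+\sum u_j+\eta\sum b_j\Big)=\gamma\varphi^T\Big(Pb_J+\sum r_j+\eta\sum b_j\Big),$$

and let

$$\ell=e^2-2eq_0,\qquad U=\frac{x^TQx}{\gamma}+\eta\gamma\sum|b_j|^2 .$$

Since $e_*=e+\varphi^T(\theta-\theta_*)$,

$$\ell-e_*^2=-2e\varphi^Tx-\big(\varphi^T(\theta-\theta_*)\big)^2-2\gamma e\varphi^T\sum r_j-2\eta\gamma e\varphi^T\sum b_j .$$

Expand $U'$ by (8) and (12), and use $(1-a_j)^2-\beta\le-a_j$. The leading cross terms cancel, leaving

$$
\begin{aligned}
\ell-e_*^2+U'-\beta U\le{}&\frac{x^TQx}{1+\eta}-\big(\varphi^T(\theta-\theta_*)\big)^2-\eta\rho\sum a_j|b_j|^2\\
&+\gamma\big(h+J\eta|\varphi|^2\big)e^2-2\gamma e\varphi^T\sum r_j+\omega ,
\end{aligned}\tag{13}
$$

where

$$\omega=2a_Jx^TQz_J+2\gamma a_Je\varphi^Tz_J+\gamma a_J^2z_J^TQz_J-2\eta\gamma\sum a_je\varphi^Tb_j .$$

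*Step 2: The error terms.* Let

$$\delta=\alpha^{1/24},\qquad N^2=\|x\|^2+\rho\|e\|^2+\rho\sum a_j\|b_j\|^2 .$$

Then $\|b_j\|\le N/\sqrt{\rho a_j}$ and $\|\Delta b_j\|\lesssim N/\sqrt\rho$. Lemma 2 gives $\|z_j\|\lesssim a_j^{-1/3}N/\sqrt\rho$. Since $a_j^{2/3}=a_j^{1/24}\sqrt{a_{j+1}}$,

$$a_j\|z_j\|\lesssim\delta N\sqrt{a_{j+1}/\rho}. \tag{14}$$

In particular $a_J\|z_J\|\lesssim\delta N$. It follows that $\langle|\omega|\rangle\lesssim\delta N^2$ and $\|\Delta x\|\lesssim\sqrt\rho\,N$.

Next,

$$\big(\varphi^T(\theta-\theta_*)\big)^2\ge(\varphi^Tx)^2-K\rho|x||b_J|,\qquad \rho\|x\|\|b_J\|\le\rho^{1/10}N^2 .$$

Lemma 1 therefore yields

$$\big\langle(\varphi^T(\theta-\theta_*))^2\big\rangle\ge\langle x^TQx\rangle-K\delta\big(N^2+U(t+1)\big). \tag{15}$$

For the terms containing $r_j$, write $r=r_j$, $b=b_{j+1}$ and $a=a_{j+1}$. Since $\varphi e=b'-(1-a)b$, (4) gives

$$\langle e\varphi^Tr\rangle=r^T(t+1)b(t+1)+(a-\rho)\langle r^Tb\rangle-\big\langle\Delta r^T(b+\Delta b)\big\rangle .$$

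By (11), (12) and (14),

$$a\|r\|+\|\Delta r\|\lesssim\delta N\sqrt{a/\rho},\qquad |r(t+1)|\lesssim\delta N/\sqrt\rho . \tag{16}$$

Consequently

$$\gamma\big|\langle e\varphi^Tr\rangle\big|\lesssim\delta N^2+\delta\rho|b(t+1)|^2\le\delta N^2+(\delta/\eta)U(t+1). \tag{17}$$

Now sum (13) using (4), and insert (15) and (17). The negative terms on the right total at most $-\frac{\eta}{2\kappa}(N^2-\rho\|e\|^2)$. The ratio $\delta/\eta$ is a positive power of $\rho$, so the errors can be absorbed. We obtain

$$\langle\ell-e_*^2\rangle+\tfrac12U(t+1)+\frac{\eta}{4\kappa}N^2\le\beta^tU(1)+\gamma\langle he^2\rangle+K\eta\rho\|e\|^2 . \tag{18}$$

This holds for every horizon and every $\theta_*$. From (16) we also have

$$\|q_0\|^2\lesssim(\rho/a_J)N^2=\rho^{1/5}N^2 . \tag{19}$$

*Step 3: Boundedness.* Take $\theta_*=0$ in (18), so that $U(1)=0$ and $e_*=y$. Using $\ell\ge e^2/2-2q_0^2$ and (19), we find

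$$\tfrac14\|e\|^2+\tfrac12U(t+1)\le1/\rho .$$

Thus $|x(t+1)|\lesssim1$. By (11), $\gamma|b_J(t+1)|\lesssim\sqrt{\rho/a_J}\le1$. Since the horizon is arbitrary, at all times

$$|\theta|\lesssim1,\qquad |e|\lesssim1,\qquad |g|\lesssim1/\alpha . \tag{20}$$

*Step 4: The probe stays hidden.* Consider any epoch after the first. The pair in use satisfies $w=W\xi$, where the matrix $W$ depends only on the regressors of the preceding epoch. Lemma 2, applied with an arbitrary constant input, gives

$$|W-P|\lesssim\alpha^{3/2}+e^{-1/(2\kappa\alpha)}\lesssim\alpha^{3/2}. \tag{21}$$

Let $\mathcal F(k)$ be generated by the randomness of the data source and by $\hat y(1),\dots,\hat y(k-1)$. The data up to time $k$, the variables in (8) at time $k$, and $W$ are all $\mathcal F(k)$-measurable. When the epoch of use begins, $\xi$ has not yet affected any prediction. It is therefore independent of $\mathcal F$ at that time.

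Given $\mathcal F(k)$, the prediction $\hat y(k)$ equals a known number plus

$$s(\xi)+\sigma\zeta,\qquad s(\xi)=\gamma\varphi^TW\xi\xi^Tg .$$

By (20) and (21), $|s|\le\bar s=K\rho/\alpha$ for every possible value of $\xi$. This Gaussian channel conveys at most $\bar s^2/(2\sigma^2)$ nats per step. By the chain rule,

$$I(\xi;\mathcal F(k))\le L\bar s^2/(2\sigma^2)$$

throughout the epoch. Under the uniform law of $\xi$, the mean of $s$ is $\gamma\varphi^TWg$. The inequalities of Pinsker and Jensen now give

$$E\big|E(s\mid\mathcal F(k))-\gamma\varphi^TWg\big|\le\frac{\bar s^2\sqrt L}{\sigma}\lesssim\rho\sqrt{\rho\alpha^{-9}}\le\rho\alpha ,$$

where we used $\eta\ge\alpha$.

Put $\chi=\gamma\varphi^T(w\xi^T-P)g$. Since $e$ is $\mathcal F(k)$-measurable, the last bound, (20) and (21) give $|E\,e\chi|\lesssim\rho\sqrt\alpha$. At all times $|\chi|\lesssim\rho/\alpha$, and the first epoch has weights $\beta^{t-k}\lesssim\rho^6$. Hence

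$$|E\langle e\chi\rangle|\lesssim\sqrt\alpha . \tag{22}$$

*Step 5: Conclusion.* Let $p=\varphi^T\theta$. The prediction is $\hat y=p+q+\sigma\zeta$, where $q=q_0-\gamma hp+\chi$. The variable $\zeta$ is independent of $e-q$, so

$$E(y-\hat y)^2=E\big(\ell+2\gamma hep-2e\chi+q^2\big)+\sigma^2 .$$

In each realization take for $\theta_*$ the minimizer in (1). Then $\beta^tU(1)\lesssim\rho^5$. By (19) and (20), $\|q\|^2\lesssim\rho^{1/5}N^2+\rho/\alpha^2$, and the first of these terms is absorbed by the left side of (18). Combining (18), (20) and (22),

$$ED(t)\le\gamma E\big\langle h(e^2+2ep)\big\rangle+K\eta .$$

Finally, $e^2+2ep=y^2-p^2\le1$, and $\gamma\langle h\rangle=\gamma\operatorname{tr}(PR(t))\le d+K\eta$ by (7). Since $K\eta\le\rho^{1/400}$, the theorem follows. ∎

### Finite Word Length

Suppose each stored entry is rounded to a multiple of $\rho^{10}$ after every update, with the probes kept exactly. This adds disturbances of norm $\lesssim\rho^{10}$ to (8) and (9).

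In Steps 1–3 these disturbances pass through the filters (11) and into $U$. They add at most $K\rho^5(1+N^2+U(t+1))$ to the right side of (18), which is absorbed as before. In Step 4 they change $w$ by $\lesssim\rho^9$, and $s$ remains a bounded function of $\xi$ given $\mathcal F(k)$.

The theorem thus remains valid. All stored entries are polynomially bounded in $1/\rho$, so $O(d\log(1/\rho))$ bits of memory suffice.

## 6 Deterministic Algorithms

A *deterministic algorithm with $M$ bits* has a state $S(k)$ with at most $2^M$ values and a fixed initial value. Its prediction is a function of $(S(k),\varphi(k))$, and its next state is a function of $(S(k),\varphi(k),y(k))$. These measurable functions are otherwise arbitrary, and may depend on $k$, $t$, $\rho$, $\kappa$ and $C$.

**Theorem 2:** *There is an absolute constant $c_1$ such that the following holds. Let $d\ge4$ be even, $\kappa\ge1$, $\rho\le d^{-c_1}$, $C\ge11d^2\sqrt{\log(1/\rho)}$ and $t\ge1/\rho$. For every deterministic algorithm with $M\le d^2/100$ bits there is an admissible sequence, with outputs in $\{-1,0,1\}$, for which*

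$$D(t)\ge\frac{nd}{1000},\qquad n=\lfloor\min(\kappa,d/4)\rfloor .$$

**Remark 3:** Take $\kappa=d/4$, $C=11d^2\sqrt{\log(1/\rho)}$ and $\rho=d^{-c}$ with $c$ a large constant. Both theorems then apply. A randomized algorithm with $O(d\log d)$ bits has expected regret at most $d+1$. Every deterministic algorithm with $d^2/100$ bits has worst-case regret of order at least $d^2$.

**Remark 4:** Fixing the dither turns a randomized algorithm into a deterministic one. The dither therefore helps only if the data source does not know it.

The proof hides an orthogonal matrix in $Q$. It then builds regressors from a second matrix, which the algorithm cannot distinguish from the first. Conditionally independent copies of this kind are a standard device, used for regression with limited memory in [11]. We first show that the two copies tend to differ on a fresh direction. Put $m=d/2$.

**Lemma 3.** *Let $A$ be Haar distributed on the orthogonal group $O(m)$. Let $S$ be jointly distributed with $A$ and take at most $2^M$ values, where $M\le d^2/100$. Let $F=(f_1,\dots,f_m)$ be a uniformly random orthonormal basis, independent of $(A,S)$. Put*

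$$\bar A_k=E(A\mid S,f_1,\dots,f_k,Af_1,\dots,Af_k).$$

*Then $E|\bar A_{n-1}f_n|^2\le1/2$ for $1\le n\le m/2$.*

**Proof:** Let $q_k=E|\bar A_kf_{k+1}|^2$ for $0\le k<m$. By symmetry, $q_k=E|\bar A_kf_m|^2$. The vectors

$$\bar A_kf_m=E(Af_m\mid S,F,Af_1,\dots,Af_k)$$

form a martingale in $k$. Thus $q_k$ is nondecreasing.

Given $F$ and $Af_1,\dots,Af_k$, the vector $X=Af_{k+1}$ is uniform on the unit sphere of a space of dimension $m-k$. Under this law $Ee^{g^TX}\le e^{|g|^2/(2(m-k))}$ for all $g$. By the variational formula for relative entropy, a law with mean $\bar X$ has relative entropy at least $(m-k)|\bar X|^2/2$ with respect to it. Hence

$$I(S;Af_{k+1}\mid F,Af_1,\dots,Af_k)\ge\tfrac12(m-k)q_k .$$

The left sides sum to at most $M\log2$. Therefore

$$M\log2\ge\tfrac12q_{n-1}\sum_{k=n-1}^{m-1}(m-k)\ge q_{n-1}\frac{d^2}{64}.$$

This gives $q_{n-1}\le0.64\log2<1/2$. ∎

**Proof of Theorem 2:** Clipping the predictions to $[-1,1]$ cannot increase $D(t)$, so assume $|\hat y|\le1$. We construct random data and select one realization at the end.

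Draw $A$ from the Haar distribution on $O(m)$. For $g=(g_1,g_2)\in\mathbb R^m\times\mathbb R^m$ put $g^\pm=(g_1\pm A^Tg_2)/\sqrt2$. This is an orthogonal change of coordinates. Define $Q$ and its inverse $P$ by

$$g^TQg=|g^+|^2+|g^-|^2/n,\qquad g^TPg=|g^+|^2+n|g^-|^2 .$$

Then $I/\kappa\preceq Q\preceq I$.

*Step 1: The data.* The sequence ends with $\lfloor1/(4n\rho)\rfloor$ blocks of length $2n$. Before these, let $y=0$ and let $\varphi$ cycle through the columns of $\sqrt d\,Q^{1/2}$.

Consider one block. Let $S$ be the state at its start, and let $\mathcal G$ be generated by $A$ and all earlier random choices. Use fresh randomness to draw, in this order:

1. a uniformly random orthonormal frame $f_1,\dots,f_{n-1}$ in $\mathbb R^m$;
2. a matrix $\tilde A$ from the conditional law of $A$ given $S$, these vectors, and $Af_1,\dots,Af_{n-1}$;
3. a uniformly random unit vector $f_n$ orthogonal to $f_1,\dots,f_{n-1}$;
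4. independent uniform signs $\varepsilon_1,\dots,\varepsilon_n$.

Note that $\tilde Af_j=Af_j$ for $j<n$. Let $O$ be an orthogonal $n\times n$ matrix, depending only on $\varepsilon$, whose last column is $\varepsilon/\sqrt n$. The first $n$ samples of the block are

$$x_s=\sum_jO_{sj}f_j,\qquad \varphi_s=\sqrt{m/2}\,\big(x_s,\tilde Ax_s\big),\qquad y_s=\varepsilon_s . \tag{23}$$

To compute their covariance, put $\psi_j=(f_j,\tilde Af_j)$, so that $\sum_s\varphi_s\varphi_s^T=\frac m2\sum_j\psi_j\psi_j^T$. For $j<n$ we have $g^T\psi_j=\sqrt2\,f_j^Tg^+$, and hence

$$E\big((g^T\psi_j)^2\mid\mathcal G\big)=2|g^+|^2/m .$$

The vector $f_n$ is drawn after $\tilde A$, in a space of dimension at least $m/2$. Since $|g_1+\tilde A^Tg_2|^2\le2|g|^2$,

$$E\big((g^T\psi_n)^2\mid\mathcal G\big)\le4|g|^2/m .$$

Thus $\Gamma=E(\sum_s\varphi_s\varphi_s^T\mid\mathcal G)$ satisfies

$$g^T\Gamma g\le(n+1)|g^+|^2+2|g^-|^2\le2n\,g^TQg .$$

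The last $n$ samples of the block have $y=0$. Their regressors are uniformly chosen columns of $\sqrt d\,(2Q-\Gamma/n)^{1/2}$. The sum of $\varphi\varphi^T-Q$ over the whole block then has conditional mean zero.

*Step 2: The outputs are unpredictable.* By construction, $(S,f_1,\dots,f_{n-1},\tilde A)$ has the same law as $(S,f_1,\dots,f_{n-1},A)$. It follows that $(f_1,\dots,f_n)$ is a uniformly random frame, independent of $(S,\tilde A,\varepsilon)$.

For each value of $\varepsilon$, the rotated frame $(x_1,\dots,x_n)$ is again uniform and independent of $(S,\tilde A)$. Hence $\varepsilon$ is independent of $(S,\varphi_1,\dots,\varphi_n)$. The prediction $\hat y_s$ depends only on these variables and on $\varepsilon_1,\dots,\varepsilon_{s-1}$. Therefore

$$E\langle y\hat y\rangle=0 . \tag{24}$$

*Step 3: A good fit exists nevertheless.* Since $\tilde A$ and $A$ agree on $f_1,\dots,f_{n-1}$, (23) gives

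$$y_s\varphi_s^-=\tfrac12\sqrt{m/n}\,\big(f_n-A^T\tilde Af_n\big).$$

The right side is the same for all $s$. The $n$ gradients thus add coherently in the weakly excited subspace.

The matrices $A$ and $\tilde A$ are conditionally independent copies, so Lemma 3 gives

$$E|f_n-A^T\tilde Af_n|^2=2-2E|\bar A_{n-1}f_n|^2\ge1 .$$

Let $b=\langle\varphi y\rangle$. All weights $\beta^{t-k}$ in the blocks are at least $1/2$. Each block therefore contributes to $b^-$ a vector with second moment at least $nm/16$. These contributions are martingale differences, because $f_n$ is conditionally symmetric. There are at least $1/(8n\rho)$ blocks, so

$$E\,b^TPb\ge nE|b^-|^2\ge\frac{nd}{256\rho}.$$

With (24), this shows that

$$Z=-2\langle y\hat y\rangle+\frac\rho2\,b^TPb\qquad\text{satisfies}\qquad EZ\ge\frac{nd}{512}. \tag{25}$$

Moreover, $Z\le d^2/\rho$ always, since $|b|\le\sqrt m/\rho$.

*Step 4: Admissibility.* Every regressor has $|\varphi|^2\le2d$. The sum of $\varphi\varphi^T-Q$ over a block, or over part of one, therefore has norm at most $d^2$. Over any window in the initial cyclic part, the norm is at most $d$.

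We use the matrix Azuma inequality [15, Theorem 7.1]. It states that a sum of $l$ symmetric $d\times d$ martingale differences, each of norm at most $B$, has norm at least $x$ with probability at most $2d\exp(-x^2/(8lB^2))$.

Apply this with $B=d^2$ and $x=8d^2\sqrt{l\log(1/\rho)}$ to each run of $l$ consecutive blocks. There are at most $\rho^{-2}$ such runs. Any window consists of one run, at most two partial blocks, and possibly a piece of the initial part. Hence, outside an event of probability at most $2d\rho^6\le\rho^5$, condition (3) holds with the constant $11d^2\sqrt{\log(1/\rho)}$.

On this good event the data are admissible. For $c_1$ large, (7) with this constant and $Q\succeq I/n$ also give $R(t)\preceq2Q/\rho$. Inserting $\theta=\rho Pb/2$ in (1), we obtain

$$D(t)\ge\langle\hat y^2-2y\hat y\rangle+2\theta^Tb-\theta^TR(t)\theta\ge Z .$$

The complement of the good event contributes at most $d^2\rho^4$ to the expectation in (25). Some admissible realization therefore has $D(t)\ge nd/1000$. ∎

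## 7 Conclusions

We have asked whether the accuracy of recursive least squares on unmodelled outputs can be had at the cost of LMS. For quasi-stationary regressors and sufficiently slow forgetting, the answer depends on randomization.

In the range covered by Theorem 2, with $\kappa\le d/4$, a deterministic algorithm needs quadratic memory to improve on the worst-case order of LMS. With hidden dither, a fixed number of vectors gives the least squares guarantee with its exact leading constant, even in closed loop.

Three limitations should be noted. The hard regressors of Theorem 2 are dependent, so the best deterministic regret for independent regressors is not determined here. The deterministic bounds do not match when $\kappa$ is much larger than $d$. Finally, Theorem 1 requires $\rho$ to lie below a large fixed negative power of $\kappa Cd$, and we do not know the best such power.
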